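# Frequent Packet Categories without Opaque Labels: Deterministic One-Pass Space in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Demaine, López-Ortiz and Munro showed that $m$ counters find every category occurring more than $n/(m+1)$ times among $n$ packets. They also showed that this threshold is optimal for deterministic algorithms that treat categories as opaque, even if only one category ever repeats. We ask how much of this survives when a deterministic one-pass algorithm may use its bits in any way.

If only one category repeats, coding beats the threshold. For large $m$ and names of $w\ge C\log m$ bits, $mw$ bits suffice to find a category that occurs $n/(1.006m)+3$ times. For long names, no algorithm gains more than a factor of 2 asymptotically.

For arbitrary streams over $U$ categories, coding gains nothing to first order. Producing $\ell$ candidates that include every category above $n/(k+1)$ takes $(1\pm o(1))\,k(\log(U/\ell)+\log(n/k))$ bits, for $k\le\ell\le U/2$ and $n/k\to\infty$. This answers a question of Wang. Finally, listing candidates for the $\varepsilon$-$\ell_2$ heavy hitters takes $\Theta(\sqrt U\log U/\varepsilon)$ bits when $U^8\le n\le U^{O(1)}$ and $\log^2U/\sqrt U\le\varepsilon\le1/2$. For one pass and such streams, this closes the logarithmic gap left by Kamath, Price and Woodruff.

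## 1 Introduction

**Problem.** A router sees $n$ packets, each belonging to one of $U$ categories, and must name the frequent categories. Algorithm FREQUENT [6, 9] keeps $m$ names with counters and returns a list containing every category that occurs more than $n/(m+1)$ times.

Demaine, López-Ortiz and Munro [6, Theorem 3] prove a matching lower bound. Every deterministic algorithm storing $m$ names fails on some stream in which one category occurs at least $n/(m+1)-1$ times and all others are unique. Their proof assumes that names can only be stored whole and tested for equality. It also charges nothing for counters. We remove the assumption and charge for every bit.

**Application.** An IP address is a bit string, and a monitor can store parts of addresses or functions of several addresses. Its counters occupy the same memory. A designer might hope to save space by encoding names jointly, by rounding counters and accepting a longer list, or by assuming that one flow dominates the rest. We determine how far each idea can go when the answer must always be correct.

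**Our results.** All bounds concern deterministic one-pass algorithms.

1. When one category repeats and all others are unique [Section 3]:

   (a) The memory of $m$ names finds a category occurring at least $n/(1.006m)+3$ times, provided that $m$ is large and names have at least $C\log m$ bits. The threshold of [6] is therefore not optimal without opaqueness.

   (b) Finding a category that occurs $f$ times requires $(\frac12-o(1))(n/f)\log U$ bits, as $n/f$ and $\log U/\log n$ grow.

2. For arbitrary streams [Section 4]: a list of $\ell$ candidates for the threshold $n/(k+1)$ takes $(1\pm o(1))\,k(\log(U/\ell)+\log(n/k))$ bits, for $k\le\ell\le U/2$ and $n/k\to\infty$. Thus FREQUENT is optimal including the leading constant. The cost of its counters remains even if the list may contain half the universe.

3. For heavy hitters in the $\ell_2$ sense [Section 5]: in the range given in the abstract, $\Theta(\sqrt U\log U/\varepsilon)$ bits are necessary and sufficient. For $n\ge U^8$, finding a single category requires $\Omega(\sqrt U\log U)$ bits even if its count is promised to be 100 times the $\ell_2$ norm of all other counts.

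**Related work.** FREQUENT goes back to Misra and Gries [9]. Bose et al. [5] bound the accuracy of counter algorithms that use equality tests. Bhattacharyya, Dey and Woodruff [4] show that randomized algorithms can use much shorter counters.

Wang [11] proves a deterministic bound of $\Omega(k\log(U/k)+k\log(n/k))$ bits when frequency estimates must accompany the list. He leaves the case of the list alone open, and this is the guarantee stated in [6, Theorem 1]. Kamath, Price and Woodruff [8] prove a deterministic bound of $\Omega(\sqrt U/\varepsilon)$ bits for $\ell_2$ heavy hitters and note the logarithmic gap to FREQUENT. Their method also gives $\Omega(n/f)$ bits for detecting one repeated category. Unlike ours, their bounds extend to several passes and hold when $n=\Theta(U)$.

We borrow several tools. The algorithm uses the Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [2]. The adversary of Section 3.3 adapts the classes of [6], and it reasons about what a state may have missed, in the spirit of [3]. Labeling states by extreme counts comes from [1, 11], and our random offsets were suggested by Wang's potential argument. Section 5 uses a quadratic drift argument of the kind used in max-weight scheduling [10].

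## 2 Model

### 2.1 Computation and Storage

A stream is a word of length $n$ over $[U]$. An *$S$-bit algorithm*, for an integer $S$, has one initial state and at most $2^S$ states at each time $1,\dots,n$. The next state is an arbitrary function of the time, the current state and the arriving element. The output is a function of the final state. Computation and the clock are free.

We regard states at different times as different and discard unreachable states. For a word $u$, let $c(u)$ be its vector of counts, and let $c_{-x}(u)$ be that vector with coordinate $x$ set to zero. Logarithms are binary, and unmarked vector norms are Euclidean.

### 2.2 Guarantees

We consider three problems.

- **Needle$(n,f)$**, for $f\ge2$. One element occurs at least $f$ times and no other element repeats. The algorithm must output that element.
- **List$(n,f,\ell)$.** On every stream, the algorithm must output at most $\ell$ elements, including all that occur at least $f$ times.
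- **Heavy$(n,\varepsilon)$.** On every stream, the algorithm must output at most $4/\varepsilon^2$ elements, including all $x$ with $c_x\ge\varepsilon\|c\|$.

We use the standard property of FREQUENT with $m$ counters: it never overestimates a count, and it underestimates by at most $n/(m+1)$. An unmonitored element has estimate zero.

## 3 One Repeated Category

In this section we beat the opaque threshold and then bound the possible gain.

### 3.1 Induced Matchings

The algorithm replaces a pair of elements by the name of a matching that contains the pair. Set $\delta=1/20$.

**Lemma 1** *For large $U$, the pairs of distinct elements of $[U]$ can be divided into* close *and* far *pairs so that:*

1. *Every element is close to at most $U^{1-\delta}$ others.*
2. *The far pairs are partitioned into at most $U^{2-\delta}$ matchings, each with at most $4U^\delta$ vertices.*
3. *Two vertices of the same matching are close unless they are partners in it.*

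**Proof.** For large $N=34^d$, Alon, Moitra and Sudakov [2, Theorem 2.21 and the remarks after it] construct a graph on $N$ vertices that misses $O(N^{1.942})$ edges and is partitioned into $O(N^{1.942})$ induced matchings. Adjacency in this graph depends only on Hamming distance. Its complement is therefore regular, of degree $O(N^{0.942})$.

Take the least such $N\ge U$, keep any $U$ vertices, and call the edges far. Split each matching into pieces of $\lceil U^\delta\rceil$ edges and one remainder. There are at most $U^{2-\delta}/2+O(U^{1.942})$ pieces, and each is induced. □

### 3.2 Algorithm

Let $q$ be a multiple of 80, and cut the stream into blocks of $(2+\delta/4)q$ elements. We show how to catch any element that occurs three times in a block, using about $q$ words of $\log U$ bits.

An element is *retained* if it is stored so that it can be recovered exactly. Every arrival is first compared with all retained elements. On a match, the algorithm keeps that element as its answer and ignores the rest of the stream. Otherwise it proceeds as follows, starting each block with empty memory.

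**Algorithm PAIRED**

1. Retain the first $q$ elements, and then group them into pairs. Close pairs stay retained. Replace each far pair by the name of its matching, and call the pair *sealed*.
2. Retain each arrival $y$, and classify it by the first rule that applies. Here $a,s,g$ are the numbers of anchors, satellites and plain elements so far.

   (a) If $y$ is a vertex of the matching of a sealed pair, then $y$ is an *anchor*. One such pair ceases to be sealed and is said to be *opened by $y$*.

   (b) If $y$ is close to an anchor $z$, then $y$ is a *satellite*. While $a<q/4$, this rule also requires $y$ to be a vertex of the matching of the pair opened by $z$.

   (c) Otherwise $y$ is *plain*.

   Once $a\ge q/4$, no longer store the matching names of opened pairs. Go to Step 3 as soon as $g+\delta s\ge\delta q/4$.
3. Discard everything except the anchors and satellites. Retain all remaining arrivals of the block.

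**Theorem 1** *There are constants $m_0$ and $C$ such that, for $m\ge m_0$ and $U=2^w$ with $w\ge C\log m$, an $mw$-bit algorithm solves Needle$(n,f)$ whenever $f\ge n/(1.006m)+3$.*

For large $m$ and $n\ge1000m$, this threshold is below the value $n/(m+1)-1$ at which every opaque algorithm storing $m$ names fails.

**Proof.** A match is a true repetition, so any answer is correct. Suppose that the repeated element $x$ occurs three times in a block without a match. Every arrival is retained at least until the end of its step, so $x$ occurs exactly once in each step.

Let $x'$ be the element paired with $x$ in Step 1. The pair is far, since otherwise $x$ would be matched in Step 2. Let $M$ be its matching, and consider the second occurrence of $x$.

If the pair is still sealed, then $x$ becomes an anchor. Otherwise an anchor $z$ has opened it. We have $z\ne x$, because $x$ occurs only once in Step 2. We also have $z\ne x'$, *because $x'$ occurs only once in the stream*. By Lemma 1, $z$ is close to $x$. As $x$ is also a vertex of $M$, it becomes an anchor or a satellite. In every case $x$ is retained throughout Step 3, and its third occurrence is matched, a contradiction.

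Next we count memory in words of $w$ bits. Tags, pointers and rounding add $O(q\log q)$ bits in total. A close pair costs $2-\delta$ words, and so does the name of a matching. Throughout Step 2 we have $g+\delta s<\delta q/4$, and in particular $s<q/4$.

While $a<q/4$, store each anchor and satellite by its index in a stored matching, at a cost of $\delta$ words. The total is
$$(2-\delta)q/2+\delta a+(\delta s+g)\le q .$$

Once $a\ge q/4$, store anchors in full. Store each satellite by its index among the elements close to its anchor. The total is
$$(2-\delta)(q/2-a)+a+(1-\delta)s+g=q-\delta q/2+g+(1-\delta)(s-a)\le q .$$

Step 2 reads at most $q/2+q/4+q/80$ elements, so it ends within a full block. Step 3 uses the second encoding and reads at most $(1+\delta/4)q-a-s-g$ more elements. Its total is at most
$$a+(1-\delta)s+(1+\delta/4)q-a-s-g=q+\delta q/4-(g+\delta s)\le q .$$

Let $q$ be the largest multiple of 80 not exceeding $0.9999m$. For suitable $m_0$ and $C$, the memory is $qw+O(q\log q)\le mw$ bits. The block length is $L=2\cdot1.00625q\ge2\cdot1.006m$. Hence $f\ge2n/L+3>2\lceil n/L\rceil$, and some block contains three occurrences. □

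### 3.3 Lower Bound

In PAIRED, one record stands in for two elements. The next proof shows why a factor of two is the most that any encoding can gain.

**Theorem 2** *Let $k=\lfloor n/f\rfloor\ge2$ and $U\ge kn$. Every $S$-bit algorithm for Needle$(n,f)$ satisfies*
$$S\ge\frac{k-1}{2}\log\frac{U}{kn}-2k-\log n .$$

**Proof.** For a state $\sigma$ and an element $x$, consider the words that reach $\sigma$ and repeat no element other than $x$. If there are any, fix one with the most occurrences of $x$, and call it the *witness* $W(\sigma,x)$.

Take distinct elements $x_1,\dots,x_k$. The adversary maintains a state $\sigma$ such that each $W(\sigma,x_i)$ exists and contains $x_i$ at least as often as $x_i$ has been sent. This holds initially.

Call $j$ *blocked* if $x_j$ occurs in $W(\sigma,x_i)$ for some $i\ne j$. The adversary sends an unblocked $x_j$ that it has sent fewer than $f$ times. Appending $x_j$ to all $k$ witnesses shows that the invariant is preserved.

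Suppose that two elements come to be sent $f$ times each. This takes at most $kf\le n$ steps. Since $U\ge2n$, we can extend both witnesses to length $n$ by a common suffix of new, distinct elements. We obtain two valid inputs with different answers and the same final state, which is impossible. So the adversary is stuck at some time below $n$, with at least $k-1$ indices blocked.

From each blocked index, draw an arc to one index that blocks it. In each weak component of this digraph, choose a root that every vertex of the component can reach. At most one component is a single vertex, so there are $r\le(k+1)/2$ roots.

The tuple $(x_1,\dots,x_k)$ can now be recovered from three pieces of data:

- the state $\sigma$;
- the set of roots and their elements;
- for each other index $j$, its arc $j\to i$ and a position of $x_j$ in $W(\sigma,x_i)$.

There are at least $(U/2)^k$ tuples. Using $U\ge kn$, we get
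$$(U/2)^k\le n2^S\cdot2^k\cdot U^{(k+1)/2}(kn)^{(k-1)/2}.$$
Taking logarithms proves the theorem. □

PAIRED reports nothing on a stream without repetitions, so it also detects whether a needle is present. Its saving depends on the promise that the other elements are unique, as the next theorem shows.

**Theorem 3** *Let $U\ge n\ge f\ge2$ and $k=\lfloor n/f\rfloor$. Suppose that an $S$-bit algorithm accepts every stream without repetitions and rejects every stream in which some element occurs at least $f$ times. Then $S\ge k\log(U/n)-\log n$.*

**Proof.** For each state $\sigma$ reachable without repetitions, fix such a word $W(\sigma)$. Given a set $X$ of $k$ elements, repeatedly send an element of $X$ that is absent from $W(\sigma)$. The state remains reachable without repetitions.

This cannot continue for $n$ steps, because some element would be sent at least $f$ times. Hence $X$ is contained in $W(\sigma)$ for some state $\sigma$ at a time below $n$. Thus $\binom Uk\le n2^S\binom nk$, and $\binom Uk/\binom nk\ge(U/n)^k$. □

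## 4 Candidate Lists for Arbitrary Streams

### 4.1 Upper Bound

Let $k\le\ell\le U/2$ and $n\ge k$, and write
$$\Lambda=\log(U/\ell)+\log(n/k).$$
Partition $[U]$ into $O(kU/\ell)$ buckets of at most $\lfloor\ell/k\rfloor$ elements. Run FREQUENT with $k$ counters on the bucket names, and output all members of the monitored buckets.

This finds every element occurring more than $n/(k+1)$ times. A state consists of a set of at most $k$ buckets and counters with sum at most $n$, so $k\Lambda+O(k)$ bits suffice.

### 4.2 Lower Bound

Let $h(\sigma,x)$ be the largest count of $x$ in a word that reaches $\sigma$. Reading $y$ decreases none of these values and increases the value for $y$ by at least one. A final state must list every $x$ with $h(\sigma,x)\ge f$.

The adversary keeps many values of $h$ above rising lines with random offsets. It needs to send an element only when its value lies exactly on its line. A state at which this happens for many elements reveals many offsets, so a small algorithm is unlikely to have such a state.

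**Lemma 2** *Let $\ell\le U/2$, let $m\ge1$ be an integer, and put $R=\lfloor n/m\rfloor$ and $F=\lfloor(R-f)/2\rfloor$. If $F\ge1$, every $S$-bit algorithm for List$(n,f,\ell)$ satisfies*
$$2^S\binom{m+S+1}{m+1}\ \ge\ \frac{F^{m+1}}{2R}\left(\frac U{2\ell}\right)^m .$$

**Proof.** A state at time $jm$ has *level* $j$. Let $T(\sigma)$ be a fixed choice of $2\ell$ elements with the largest values of $h(\sigma,\cdot)$. Let $b(\sigma)$ be the least of these values.

Choose $x_1,\dots,x_m$ from $[U]$ and $\theta_1,\dots,\theta_m$ from $\{0,\dots,F-1\}$, independently and uniformly. For a state $\sigma$ of level $j$, consider the condition
$$h(\sigma,x_i)\ge j-\theta_i. \tag{1}$$
Among the states that satisfy (1) for all $i\le m$ and also have $b(\sigma)>j-F$, choose a state $\sigma^*$ of maximum level $j^*$. The initial state qualifies, so $\sigma^*$ exists.

Now choose $S+1$ further pairs $(x_i,\theta_i)$ independently, with $x_i$ uniform in $T(\sigma^*)$ and $\theta_i$ uniform in $\{F,\dots,2F-1\}$. At $\sigma^*$, condition (1) holds strictly for these new indices.

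Call an index *tight* if (1) holds with equality. Starting at $\sigma^*$, the adversary moves from level to level. If at most $m$ indices are tight, it sends their elements, padded arbitrarily to $m$ elements. This preserves (1) for all indices. If more than $m$ indices are tight, it is stuck.

If the adversary reaches level $R$, every $x_i$ has value at least $R-2F\ge f$. After padding to length $n$, the output therefore contains all $S+1$ new elements. Given $\sigma^*$, a fixed list contains them with probability at most $2^{-S-1}$. There are at most $2^S$ possible lists, so the adversary is stuck with probability at least $1/2$.

Suppose that it is stuck at a state $\sigma$ of level $j$. Then $j^*<j<R$, because no new index is tight at $\sigma^*$. Maximality of $j^*$ gives $b(\sigma)\le j-F$. For $i\le m$ we have $h(\sigma,x_i)>j-F$, and so $x_i\in T(\sigma)$.

Fix a state $\sigma$ and a set of $m+1$ indices. Expose the random choices in order, each $\theta_i$ after $x_i$. The probability that $x_1,\dots,x_m\in T(\sigma)$ and all the fixed indices are tight at $\sigma$ is at most $(2\ell/U)^mF^{-(m+1)}$. A union bound gives
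$$\frac12\le R\,2^S\binom{m+S+1}{m+1}\left(\frac{2\ell}U\right)^mF^{-(m+1)} .\qquad\square$$

**Theorem 4** *Let $1\le k\le\ell\le U/2$ and $f=\lfloor n/(k+1)\rfloor+1$. As $n/k\to\infty$, the optimal space for List$(n,f,\ell)$ is $(1\pm o(1))k\Lambda$ bits, uniformly in $k$, $\ell$ and $U$.*

**Proof.** Section 4.1 gives the upper bound. For the lower bound, put $\eta=1/\log(n/k)$ and $m=\lfloor(1-\eta)(k+1)\rfloor$. Then $(1-2\eta)k\le m\le k$ and $R-f\ge\eta n/m-2$. For large $n/k$ it follows that $F\ge\eta n/(3m)$ and $F/R\ge\eta/3$.

We may assume $S\le k\Lambda$. The binomial coefficient in Lemma 2 is then at most $(e(1+2\Lambda))^{m+1}$. Since $1/\eta\le\Lambda$, the lemma yields
$$S\ge m\Lambda-O(m\log\Lambda)=(1-o(1))k\Lambda .\qquad\square$$

## 5 A Dominant Category in a Long Stream

### 5.1 Overview

The words that realize $h(\sigma,x)$ may contain many other frequent elements, so $x$ need not be an $\ell_2$ heavy hitter in them. Theorem 2 controls the other elements, but it needs a universe larger than the stream. Here we treat the opposite case.

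We grow one witness for each element, in phases, so that all witnesses reach a common state. The witness for $x$ pays a price $P_{xy}$ for each use of $y$, proportional to the number of copies of $y$ that it already contains.

Prices interfere with the method of Section 4, because sending one element can now lower the values of the others. We therefore split the price matrix into two parts. One has low rank and can be included in the union bound. The other has small norm and can be overcome by scheduling.

Throughout this section, $U$ is sufficiently large, $k$ is an integer, and
$$\log^3U\le k\le U/\log^2U,\qquad S=\lfloor k\log U\rfloor,\qquad\tau=U^5,\qquad\beta=1/1000 .$$
We fix an arbitrary $S$-bit algorithm.

### 5.2 One Phase

Given a matrix $P$, the *profit* of $x$ on a word $u$ is $c_x(u)-(Pc(u))_x$.

**Lemma 3** *Let $P$ be a nonnegative $U\times U$ matrix with zero diagonal and Frobenius norm at most $\beta U/k$. For every state $\sigma$ at time at most $n-\tau$, there is a state $\sigma'$, $\tau$ steps later, such that:*

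1. *Some word $u$ leading from $\sigma$ to $\sigma'$ has $\sum_x(Pc(u))_x\le2\beta U\tau/k$.*
2. *At least $U/20$ elements $x$ have a word leading from $\sigma$ to $\sigma'$ on which their profit is at least $\tau/(5k)$.*

**Proof.** For each possible $\sigma'$, let $G(\sigma')$ be the set of elements that have a word as in part 2.

*Choosing an alphabet.* Call $y$ *cheap* if $\sum_xP_{xy}^2\le2\beta^2U/k^2$. At least $U/2$ elements are cheap. By Cauchy–Schwarz, a cheap column has sum at most $2\beta U/k$. So every word of $\tau$ cheap elements satisfies the inequality in part 1.

Put $b=20(S+2)\le U/2$ and $\gamma=4\beta\sqrt b/k\le1$. Let $B_0$ be a uniformly random set of $b$ cheap elements, and let
$$B=\Big\{y\in B_0:\ \sum_{x\in B_0}P_{xy}^2\le\gamma^2\Big\}.$$
Given $y\in B_0$, any other element lies in $B_0$ with probability at most $2b/U$. Since $P_{yy}=0$, the sum above has conditional expectation at most $\gamma^2/4$. By Markov's inequality $\mathbf E|B_0\setminus B|\le b/4$, and so $|B|\ge b/2$ with probability at least $1/2$.

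If $|G(\sigma')|<U/20$, then $\mathbf E|G(\sigma')\cap B_0|\le b/10$. Hoeffding's inequality for sampling without replacement [7] gives
$$\Pr\{|G(\sigma')\cap B_0|\ge b/4\}\le e^{-2(0.15)^2b}\le2^{-S-2}.$$
There are at most $2^S$ states $\sigma'$. We can therefore fix $B$ with $b/2\le|B|\le b$ such that, for every $\sigma'$,
$$|G(\sigma')\cap B|\ge b/4\quad\text{implies}\quad|G(\sigma')|\ge U/20. \tag{2}$$

*Splitting the prices.* From now on, vectors are indexed by $B$. Let $P_B$ be the restriction of $P$ to $B\times B$. Its columns have norm at most $\gamma$.

Let $V$ be the span of its left singular vectors with singular value above $1/2$. Write $P_B=Q+E$, where $Q$ is obtained by projecting each column onto $V$. Then $E$ has operator norm at most $1/2$, and
$$r:=\dim V\le4b\gamma^2=O(\log^2U).$$
For every word $u$ over $B$ of length at most $\tau$, we have $Qc(u)\in V$ and $\|Qc(u)\|\le\gamma\tau\le\tau$.

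*Choosing offsets.* For a state $\xi$ reachable from $\sigma$ in $j\le\tau$ steps, let $H_x(\xi)$ be the largest profit of $x$ on a word leading from $\sigma$ to $\xi$. We claim that there is $\theta\in[0,U^4]^B$ with the following property. For all such $j$ and $\xi$, and all $v\in V$ with $\|v\|\le\tau$, fewer than $k$ elements $x\in B$ satisfy
$$0<\frac j{4k}-\theta_x-H_x(\xi)-v_x\le10k. \tag{3}$$

To see this, choose $\theta$ uniformly. The ball of radius $\tau$ in $V$ has a 1-net of at most $(3\tau)^r$ points. After replacing $v$ by a nearest net point, (3) confines $\theta_x$ to a fixed interval of length at most $12k\le U$. Take a union bound over times, states, net points and sets of $k$ elements. The failure probability is at most
$$(\tau+1)\,2^S(3\tau)^r\,U^k\,U^{-3k}\le2^{O(\log^3U)}U^{-k}<1 .$$
Fix such a $\theta$.

*Scheduling.* Suppose that the adversary has sent a word $u$ of $j$ elements of $B$ and reached $\xi$. Let $z$ be the coordinatewise positive part of
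$$\frac j{4k}\mathbf 1-\theta-H(\xi)-Qc(u).$$
Initially $z=0$. We show that the adversary can maintain $\|z\|\le10k$. By the choice of $\theta$, this invariant implies that $z$ has fewer than $k$ nonzero coordinates, so $\|z\|_1^2\le k\|z\|^2$.

Sending $y\in B$ increases $H$ by at least $e_y-P_Be_y$ in every coordinate, where $e_y$ is the unit vector. The new vector $z'$ therefore satisfies $\|z'\|\le\|z+\Delta_y\|$, where
$$\Delta_y=\frac1{4k}\mathbf 1-(I-E)e_y,\qquad\|\Delta_y\|\le\frac{\sqrt b}{4k}+\frac32\le2 .$$
If $\|z\|\le8k$, any $y$ preserves the invariant. Otherwise, average over $y$ with weights $z_y/\|z\|_1$:
$$\mathbf E\langle z,\Delta_y\rangle=\frac{\|z\|_1}{4k}-\frac{\langle z,(I-E)z\rangle}{\|z\|_1}\le\frac{\|z\|_1}{4k}-\frac{\|z\|^2}{2\|z\|_1}\le-\frac{\|z\|_1}{4k}\le-2 .$$
So some $y$ gives $\|z+\Delta_y\|^2\le\|z\|^2-4+4$, and the adversary sends it.

After $\tau$ steps, let $u$ be the word sent and $\sigma'$ the state reached. Part 1 holds because $B$ consists of cheap elements. The invariant gives, for every $x\in B$,
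$$H_x(\sigma')\ge\frac\tau{4k}-U^4-10k-(Qc(u))_x .$$
Since $\|Qc(u)\|\le\gamma\tau$, at most $b/4$ coordinates of $Qc(u)$ exceed $8\beta\tau/k$. Also $U^4+10k=o(\tau/k)$. Thus at least $b/4$ elements of $B$ have $H_x(\sigma')\ge\tau/(5k)$, and (2) gives part 2. □

### 5.3 Lower Bound

**Theorem 5** *Let $U$ be sufficiently large, let $n\ge U^8$, and let $k$ be an integer with $\log^3U\le k\le U/\log^2U$. Every algorithm with at most $k\log U$ bits has a final state with the following property. For each of at least $U/200$ elements $x$, the state is reached by a stream with*
$$c_x\ge\frac n{1000k}\qquad\text{and}\qquad\|c_{-x}\|\le\frac{60n}{\sqrt U}.$$

**Proof.** Put $f=n/(1000k)$ and $\lambda=\beta^2U/(8k^2f)$. Note that $f\ge\tau$.

For every $x$ we maintain a word $W_x$, initially empty, and a credit $g_x\le c_x(W_x)$, initially zero. All the words reach the same state. Call $x$ *finished* if $g_x\ge f$. Write $v^x=c_{-x}(W_x)$, and define
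$$\Psi=\sum_x\big(g_x-\lambda\|v^x\|^2\big).$$
We maintain $\Psi\ge0$ and $g_x\le2f$ for all $x$. These imply
$$\lambda\sum_x\|v^x\|^2\le2fU. \tag{4}$$
Let $P$ be the matrix whose row $x$ is $2\lambda v^x$. By (4), its squared Frobenius norm is at most $8\lambda fU=(\beta U/k)^2$.

While fewer than $U/100$ elements are finished, apply Lemma 3 with this $P$. At least $U/25$ unfinished elements $x$ have a word as in part 2. For each of them, append that word to $W_x$ and add its count of $x$ to $g_x$. To every other witness, append the word of part 1 and give no credit. The credits remain at most $f+\tau\le2f$.

Appending a word $u$ of length $\tau$ increases $\lambda\|v^x\|^2$ by at most $(Pc(u))_x+\lambda\tau^2$. So the phase increases $\Psi$ by at least
$$\left(\frac1{125}-2\beta-\lambda\tau k\right)\frac{U\tau}k\ \ge\ \frac{U\tau}{200k},$$
because $\lambda\tau k=O(U\tau/n)=o(1)$.

Since $\Psi\le2fU$, the length of the words never exceeds $400kf=0.4n$. There is thus always room for another phase, and the process ends with at least $U/100$ finished elements. By (4), at least $U/200$ of them satisfy
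$$\|v^x\|^2\le400f/\lambda=3200n^2/U.$$

Finally, pad all the words to length $n$ with one common suffix that cycles through $[U]$. This adds at most $2n/\sqrt U$ to each norm, and $\sqrt{3200}+2<60$. □

**Theorem 6** *For $U^8\le n\le U^{O(1)}$ and $\log^2U/\sqrt U\le\varepsilon\le1/2$, the optimal space for Heavy$(n,\varepsilon)$ is $\Theta(\sqrt U\log U/\varepsilon)$ bits. The lower bound holds for every permitted list size below $U/200$.*

**Proof.** Apply Theorem 5 with $k=\lfloor\sqrt U/(120000\varepsilon)\rfloor$. Each of its streams has $c_x\ge2\varepsilon\|c_{-x}\|$, and so
$$\varepsilon\|c\|\le\varepsilon c_x+c_x/2\le c_x.$$
An algorithm with at most $k\log U$ bits would therefore have to list $U/200$ elements at one final state. This exceeds $4/\varepsilon^2$.

For the upper bound, run FREQUENT with $\lceil2\sqrt U/\varepsilon\rceil$ counters. Since $n\le\sqrt U\|c\|$, its error is at most $\varepsilon\|c\|/2$. Every heavy hitter thus has a counter of at least $\varepsilon\|c\|/2$. At most $4/\varepsilon^2$ elements can have a counter this large, so it suffices to output the elements with the $\lfloor4/\varepsilon^2\rfloor$ largest counters. □

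For any constant $A\ge1$, taking $k=\lfloor\sqrt U/(60000A)\rfloor$ in Theorem 5 gives streams with $c_x\ge A\|c_{-x}\|$. So for $n\ge U^8$, identifying a single element under this promise still requires $\Omega(\sqrt U\log U)$ bits.

## 6 Conclusion

For candidate lists on arbitrary streams, no encoding improves on FREQUENT to first order. On the streams used for the opaque lower bound of [6], an encoding does.

We have not determined the size of that gain. When $f$, $n/f$ and $\log U/\log n$ all grow, the space for Needle$(n,f)$ lies between $\frac12-o(1)$ and $0.995$ times $(n/f)\log U$. Finding the constant is the main open problem. We also make no claim about the running time of PAIRED, and we do not know whether its saving is possible in constant time per packet. Finally, it remains open whether the logarithmic factor of Theorem 6 is needed with several passes, or when $n=\Theta(U)$.

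## References

[1] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. "The white-box adversarial data stream model", *Proc. PODS*, 2022.

[2] N. Alon, A. Moitra and B. Sudakov. "Nearly complete graphs decomposable into large induced matchings and their applications", *Proc. STOC*, 2012. Numbering follows arXiv:1111.0253.

[3] S. Assadi, A. Chen and S. Khanna. "Deterministic graph coloring in the streaming model", *Proc. STOC*, 2022.

[4] A. Bhattacharyya, P. Dey and D. P. Woodruff. "An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems", *Proc. PODS*, 2016.

[5] P. Bose, E. Kranakis, P. Morin and Y. Tang. "Bounds for frequency estimation of packet streams", *Proc. SIROCCO*, 2003.

[6] E. D. Demaine, A. López-Ortiz and J. I. Munro. "Frequency estimation of Internet packet streams with limited space", *Proc. ESA*, 2002.

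[7] W. Hoeffding. "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, 58, 1963, pp. 13–30.

[8] A. Kamath, E. Price and D. P. Woodruff. "A simple proof of a new set disjointness with applications to data streams", *Proc. CCC*, 2021. arXiv:2105.11338.

[9] J. Misra and D. Gries. "Finding repeated elements", *Science of Computer Programming*, 2, 1982, pp. 143–152.

[10] L. Tassiulas and A. Ephremides. "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks", *IEEE Transactions on Automatic Control*, 37, 1992, pp. 1936–1948.

[11] Y. Wang. "Tight streaming lower bounds for deterministic approximate counting", arXiv:2406.12149, 2024.
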